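# The Price of Polynomial Time in Outlier-Robust PCA and Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for robust PCA assume that the inliers are *stable*: deleting a small fraction of them barely changes their second moment. Under this assumption, a direction of nearly maximal variance can be found in nearly-linear time, with the error that an unbounded algorithm would guarantee. We ask whether the principal component itself can also be estimated efficiently with no loss. We ask the same for the covariance, and for the mean under the analogous assumption of *resilience*.

Assuming the standard planted clique conjecture, the answer is no, and we determine the loss. Polynomial time costs a factor $d^{1/4\pm o(1)}$ for the principal component and the mean, and $d^{1/2\pm o(1)}$ for the covariance. We prove both the algorithms and the matching lower bounds. The lower bounds hold for any polynomial number of samples. They also show that, for small eigengaps, the known nearly-linear time algorithm is optimal among all polynomial-time algorithms up to a logarithmic factor.

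## 1 Introduction

A user of principal component analysis usually wants to know which direction is the principal one. Work on outlier-robust PCA [JLT20, KSKO20, DKPP23] mostly pursues a weaker goal: find some direction whose variance is close to the maximum. We study the distance between these two goals, under the deterministic conditions on which robust statistics is built.

**Definition 1.1 (Stable and Resilient Inputs).** An input is a multiset of $n$ points in $\mathbb R^d$ with an unknown subset $G$ of at least $(1-\epsilon)n$ inliers. Call $w:G\to[0,1]$ *admissible* if $\sum_{x\in G}w(x)\ge(1-20\epsilon)|G|$. Let $\mu_w$ and $\mathbf\Sigma_w$ be the $w$-weighted averages of $x$ and $xx^\top$ over $G$. The input is

* *$\gamma$-stable with respect to $\mathbf\Sigma$* if $(1-\gamma)\mathbf\Sigma\preceq\mathbf\Sigma_w\preceq(1+\gamma)\mathbf\Sigma$ for all admissible $w$;
* *$\sigma$-resilient around $\mu$* if $\|\mu_w-\mu\|_2\le\sigma$ for all admissible $w$.

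Stability is the hypothesis of [DKPP23], and resilience is due to [SCV18]. For sufficiently many subgaussian samples, $\gamma=O(\epsilon\log(1/\epsilon))$.

If running time is ignored, these conditions make estimation easy. Any two candidates for $G$ intersect in a set that is admissible for both. Any candidate therefore gives $\mu$ to within $2\sigma$, and $\mathbf\Sigma$ to within $O(\gamma)\|\mathbf\Sigma\|_{\rm op}$.

Say that $\mathbf\Sigma$ *has gap $g$* if $\lambda_2\le(1-g)\lambda_1$, and let $u_1$ be its top eigenvector. By the Davis–Kahan theorem, stability determines $u_1$ up to an angle $O(\gamma/g)$. The variance guarantee of [DKPP23] gives only $O(\sqrt{\gamma/g})$.

Is such a loss necessary for efficient algorithms? For the mean, this question was studied by Hopkins and Li [HL19], whose reduction to estimation requires a nonstandard variant of the small-set expansion hypothesis. We answer it under a standard conjecture and find the exact exponent of the loss.

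### 1.1 Our Results

Throughout, $d>2$ and $20\epsilon<\gamma<\gamma_0$ for a small absolute constant $\gamma_0$. We begin with the algorithms.

**Theorem 1.2 (Polynomial-Time Algorithms).** *There are $\mathrm{poly}(n,d,1/\epsilon)$-time algorithms with the following guarantees.*

1. *Given $\epsilon,\gamma,g$ and a $\gamma$-stable input whose $\mathbf\Sigma$ has gap $g$, output with probability $0.99$ a unit vector $u$ with*
$$\sin\angle(u,u_1)=O\Big(\min\Big\{\sqrt{\gamma/g},\ d^{1/4}\gamma/g\Big\}\Big).$$
2. *Given $\epsilon$ and a $\sigma$-resilient input, output $\hat\mu$ with $\|\hat\mu-\mu\|_2\le 11\,d^{1/4}\sigma$.*
3. *Given $\epsilon$ and a $\gamma$-stable input, output $\hat{\mathbf\Sigma}$ with $\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_{\rm op}\le8\sqrt d\,\gamma\|\mathbf\Sigma\|_{\rm op}$.*

Our main result is that these powers of $d$ cannot be improved. It uses the planted clique conjecture for ordinary graphs [Jer92, Kuč95].

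**Conjecture 1.3 (Planted Clique).** *Fix $\delta\in(0,1/2)$. No randomized polynomial-time algorithm distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $\lceil N^{1/2-\delta}\rceil$ random vertices, with success probability $2/3$ under each distribution for all large $N$.*

**Theorem 1.4 (Hardness).** *Assume Conjecture 1.3, and let $C$ be a large absolute constant. Fix constants $\alpha>0$ and $\eta\in(0,1/4)$, and set*
$$\epsilon=d^{-\alpha},\quad \gamma=C\epsilon\log(1/\epsilon),\quad \sigma=C\epsilon\sqrt{\log(1/\epsilon)},\quad t=\min\{d,1/\epsilon\}^{1/4-\eta}.$$
*Let $g=g(d)\in[\gamma,1/4]$ be efficiently computable. None of the following tasks can be solved in polynomial time, with probability $0.9$, for all large $d$.*

1. *(Principal component.) Given a $\gamma$-stable input with gap $g$, find $u$ with*
$$\sin\angle(u,u_1)\le\tfrac1{2000}\min\big\{\sqrt{\epsilon/g},\ t\epsilon/g\big\}.$$
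2. *(Mean.) Given a $\sigma$-resilient input, find $\hat\mu$ with $\|\hat\mu-\mu\|_2\le t\epsilon$.*
3. *(Covariance.) Given a $\gamma$-stable input, find $\hat{\mathbf\Sigma}$ with $\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_{\rm op}\le t^2\epsilon\|\mathbf\Sigma\|_{\rm op}$.*
4. *(Least variance.) Given a $\gamma$-stable input, find a unit $u$ with $u^\top\mathbf\Sigma u\le(1+t^2\epsilon)\lambda_{\min}(\mathbf\Sigma)$.*

*This holds even if the input is an i.i.d. sample, of arbitrarily large polynomial size, from a mixture of an inlier and an outlier distribution. The inlier distribution can be required to satisfy $\mathbf I/4\preceq\mathbf\Sigma\preceq2\mathbf I$ and to have bounded moments of order $\max\{4,2+2\alpha\}$ in every direction.*

For $\epsilon\le1/d$, the two theorems match up to a factor $d^{o(1)}$. The table summarizes the errors for a well-conditioned $\mathbf\Sigma$ of norm one.

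| Task | Unlimited time | Polynomial time |
|---|---|---|
| Maximize the variance | $O(\gamma)$ | $O(\gamma)$ [DKPP23] |
| Principal component, constant gap | $O(\gamma)$ | $d^{1/4\pm o(1)}\gamma$ |
| Mean | $O(\sigma)$ | $d^{1/4\pm o(1)}\sigma$ |
| Covariance; minimize the variance | $O(\gamma)$ | $d^{1/2\pm o(1)}\gamma$ |

We highlight three consequences.

* **(Optimality of the nearly-linear time algorithm)** If $\gamma\le g\le\epsilon t^2$, no polynomial-time algorithm improves on the angle achieved by [DKPP23] by more than a factor $O(\sqrt{\log(1/\epsilon)})$. For $\epsilon\ge1/d$, this covers all gaps up to nearly $\sqrt\epsilon$.
* **(Resilience is not enough for efficient estimation)** To our knowledge, this is the first proof from a standard conjecture that the $O(\sigma)$ Euclidean guarantee of [SCV18] has no efficient counterpart.
* **(A separation that more data cannot remove)** [DKPP23] note that maximizing variance is easier than estimating the covariance, citing a Statistical Query bound for $o(d^2)$ samples [DKS17]. Under stability, the separation holds against all efficient algorithms and at every polynomial sample size.

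Our results have two limitations. First, the hard inliers are as stable as subgaussian ones, but they are not subgaussian. Second, $\epsilon$ is inverse polynomial in $d$. When $\epsilon>1/d$, our bounds match only for the principal component with $g\le\sqrt\epsilon$.

### 1.2 Our Techniques

**The algorithms.** In one dimension, the trimmed mean loses nothing. We apply it along the $n$ directions given by the data points themselves. A linear program then finds a reweighting of the data that agrees with these measurements. The error of this reweighting is a combination of data points with total coefficient $O(\epsilon)$, so the measurements control its squared norm. This replaces the factor $\sqrt d$ of coordinatewise estimation by its square root. A robust power method then gives the principal component.

**The lower bound.** A first attempt is to use the rows of the signed adjacency matrix as the data, with the clique rows as outliers. This fails because there are only about $d$ rows in $\mathbb R^d$. Each row carries a constant fraction of the variance in its own direction, so the inliers are not stable.

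We instead use *entrywise products of pairs of rows*. There are about $d^2$ of these, so each carries only a $1/d$ fraction of the variance in its own direction. If both rows belong to the clique, the product equals one on all clique coordinates. Roughly a $1/d$ fraction of the points is thus displaced by nearly $d^{1/4}$ in a hidden direction. If only one row belongs to the clique, the other row randomizes the signal.

The products are far from independent, but we do not need them to look random. We need only stability, which bounds the norm of every submatrix formed by few points. The *coordinates* are independent, so this is a restricted isometry property, and it follows from a theorem in compressed sensing.

Finally, we add Gaussian noise that makes the second moment of the contaminated distribution equal to a matrix of our choice. Without a clique, we know the correct answer exactly. With a clique, the correct answer moves, and an accurate estimator reveals this.

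### 1.3 Related Work

Efficient high-dimensional robust estimation began with [DKKLMS16, LRV16]; see [DK23]. The variance objective is studied in [JLT20, KSKO20, DKPP23], and for several components in [JKLPPT24]. Sum-of-squares algorithms obtain stronger guarantees from certifiable moment bounds [KSS18]. For subgaussian data, [DHK25] estimate the covariance from nearly linearly many samples when $\epsilon\ll1/\sqrt d$, a threshold that also appears in Theorem 1.2(3).

Two lower bounds are closest to ours.

* [HL19] show that certifying resilience or moment bounds is hard under the small-set expansion hypothesis, and that estimation is hard under a variant of it. Their results concern the $\sqrt\epsilon$ error barrier, and their parameters are incomparable to ours.
* [CDMM26] give low-degree evidence that the *empirical* mean of a corrupted Gaussian sample is hard to estimate. Their reduction compares the estimator's output with the mean of the corrupted data. We use the same test.

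Other Statistical Query and low-degree bounds appear in [DKS17, DHPT25]. Reductions from variants of planted clique to robust *sparse* estimation appear in [BB20]. Planted clique has also been used to show that restricted isometry is hard to certify [KZ14, WBP16].

Among our tools, entrywise row products were studied in [Rud12]. The analysis of our linear program resembles the basic inequality for the Dantzig selector [CT07], and the perturbed power method is standard [HP14].

## 2 Preliminaries

**Notation.** For vectors $\phi_i$ and an index set $T$, let $\bar\phi_T$ be their average over $T$. We write $(y)_+=\max\{y,0\}$. For unit vectors, $\sin\angle(u,v)=\|uu^\top-vv^\top\|_{\rm op}$, so this quantity satisfies the triangle inequality. "With high probability" means with probability $1-o(1)$. We describe algorithms using exact arithmetic and Gaussian sampling. All tests below have inverse polynomial margins, so finite precision suffices.

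### 2.1 Miscellaneous Facts

The *$k$-trimmed mean* of $n$ numbers discards the $k$ largest and the $k$ smallest and averages the rest.

**Fact 2.1.** *If $G\subseteq[n]$ and $|G|\ge n-k$, the $k$-trimmed mean of $a_1,\dots,a_n$ lies between $\bar a_T$ and $\bar a_{T'}$ for some $T,T'\subseteq G$ of size $n-2k$.*

*Proof.* Sort the $a_i$, and let $b_1\le\dots\le b_{n-k}$ be $n-k$ of the values indexed by $G$. Then $a_j\le b_j\le a_{j+k}$. So the average of $a_{k+1},\dots,a_{n-k}$ is at least that of $b_1,\dots,b_{n-2k}$ and at most that of $b_{k+1},\dots,b_{n-k}$. ∎

**Fact 2.2 ([DKPP23, Theorem 3.1]).** *Given $\epsilon,\gamma$ and a $\gamma$-stable input, one can find in time $\tilde O(nd/\gamma^2)$, with probability $0.99$, a unit $u$ with $u^\top\mathbf\Sigma u\ge(1-C_0\gamma)\|\mathbf\Sigma\|_{\rm op}$. Here $C_0$ is an absolute constant.*

**Fact 2.3 ([RV08]; see [FR13, Theorem 12.31]).** *Let $\mathbf\Phi\in\{\pm1\}^{m\times M}$ have i.i.d. rows with second moment $\mathbf I$. If $m\ge C's\log^4M$ for a large absolute constant $C'$, then with probability at least $1-M^{-\log^3M}$, every submatrix of at most $s$ columns has squared operator norm at most $2m$.*

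**Fact 2.4.** *With high probability, every submatrix of size at most $\kappa\times\kappa$ of a uniformly random $m\times m$ sign matrix has squared operator norm $O(\kappa\log m)$.*

This follows from [Ver18, Theorem 4.4.5] and a union bound.

**Fact 2.5.** *Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Then*
$$\mathbf E\sup_{\|v\|_2=1}\Big|\frac1n\sum_i\psi(\langle v,X_i\rangle^2)-\mathbf E\,\psi(\langle v,X\rangle^2)\Big|\le4\sqrt{\mathbf E\|X\|_2^4/n}.$$

Indeed, symmetrization and contraction [LT91] bound the left side by $4\,\mathbf E\|\frac1n\sum_is_iX_iX_i^\top\|_{\rm F}$, where the $s_i$ are independent random signs.

## 3 Polynomial-Time Algorithms

**Organization.** We prove Theorem 1.2. Section 3.1 analyzes the common subroutine, and Section 3.2 applies it to the three tasks.

### 3.1 Measuring Along the Data Points

> **Algorithm 1.** *Input:* vectors $\phi_1,\dots,\phi_n$ in a Euclidean space, and an integer $1\le k\le n/6$.
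>
> 1. Let $I$ index the $n-2k$ vectors of smallest norm.
> 2. For each $i\in I$, let $b_i$ be the $k$-trimmed mean of $\langle\phi_i,\phi_1\rangle,\dots,\langle\phi_i,\phi_n\rangle$.
> 3. For $w\in[0,1]^I$ with $\sum_jw_j=n-3k$, write $\nu(w)=\frac1{n-3k}\sum_jw_j\phi_j$. By linear programming, find such a $\hat w$ that minimizes $\max_{i\in I}|\langle\phi_i,\nu(w)\rangle-b_i|$.
> 4. Return $\nu(\hat w)$.

**Lemma 3.1.** *Let $G\subseteq[n]$ with $|G|\ge n-k$. Suppose that a vector $\nu$ satisfies*
$$|\langle\phi_i,\bar\phi_T-\nu\rangle|\le\sigma\|\phi_i\|\quad\text{for all }i\in[n]\text{ and all }T\subseteq G\text{ with }|T|\ge n-3k.\tag{1}$$
*Then there are $T_0,T_1\subseteq G$ with $|T_0|=n-3k$ and $|T_1|=k$ such that*
$$\|\nu(\hat w)-\bar\phi_{T_0}\|^2\le\frac{16\sigma}n\sum_{i\in T_1}\|\phi_i\|.$$

*Proof.* Choose $T_0\subseteq G\cap I$ and $T_1\subseteq G\setminus I$ of the stated sizes. Let $R=\max_{i\in I}\|\phi_i\|$, so that $kR\le\sum_{i\in T_1}\|\phi_i\|$.

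By Fact 2.1 and (1), $|b_i-\langle\phi_i,\nu\rangle|\le\sigma R$ for $i\in I$. The indicator $\mathbf 1_{T_0}$ is therefore feasible with objective at most $2\sigma R$, and the same bound holds for $\hat w$. Hence $\Delta=\nu(\hat w)-\bar\phi_{T_0}$ satisfies $|\langle\phi_i,\Delta\rangle|\le4\sigma R$ for every $i\in I$.

Both $\hat w$ and $\mathbf 1_{T_0}$ are at $\ell_1$-distance $k$ from $\mathbf 1_I$. Thus
$$\|\Delta\|^2=\frac1{n-3k}\sum_{i\in I}\big(\hat w_i-\mathbf 1_{T_0}(i)\big)\langle\phi_i,\Delta\rangle\le\frac{2k\cdot4\sigma R}{n-3k}\le\frac{16\sigma kR}n.\qquad∎$$

### 3.2 Proof of Theorem 1.2

Let $k=\lfloor\epsilon n\rfloor$. If $k=0$, there are no outliers, and we use the plain average in place of Algorithm 1. Every subset of $G$ with at least $n-3k$ points is admissible.

**Mean.** Let $c$ be the coordinatewise $k$-trimmed mean. By Fact 2.1, $\|c-\mu\|_2\le\sigma\sqrt d$. Run Algorithm 1 on $\phi_i=x_i-c$ and add $c$ to its output. Resilience gives (1) with $\nu=\mu-c$.

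For $T\subseteq G$ with $|T|\le k$, comparing $G$ with $G\setminus T$ gives $\|\sum_{i\in T}(x_i-\mu)\|_2\le2\sigma n$. Splitting $T_1$ by sign, we get
$$\sum_{i\in T_1}|\langle v,x_i-\mu\rangle|\le4\sigma n\|v\|_2\quad\text{for every }v.$$
Averaging over $v\sim\mathcal N(0,\mathbf I)$ gives $\sum_{i\in T_1}\|x_i-\mu\|_2\le4\sqrt{\pi/2}\,\sigma n\sqrt d$. Since $k\le n/6$, it follows that $\sum_{i\in T_1}\|\phi_i\|_2\le6\sigma n\sqrt d$. By Lemma 3.1, the error is at most $\sqrt{96}\,\sigma d^{1/4}+\sigma\le11\sigma d^{1/4}$.

**Covariance.** Run Algorithm 1 on $\phi_i=x_ix_i^\top$ with the Frobenius inner product. Since $\|\phi_i\|_{\rm F}=\|x_i\|_2^2$, stability gives (1) with $\nu=\mathbf\Sigma$ and $\sigma=\gamma\|\mathbf\Sigma\|_{\rm op}$. Comparing $G$ with $G\setminus T_1$ gives
$$\sum_{i\in T_1}x_ix_i^\top\preceq(2\gamma n+k)\mathbf\Sigma\preceq3\gamma n\mathbf\Sigma.$$
Take traces and apply Lemma 3.1. The error in operator norm is at most
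$$\gamma\sqrt{48\|\mathbf\Sigma\|_{\rm op}\operatorname{tr}\mathbf\Sigma}+\gamma\|\mathbf\Sigma\|_{\rm op}\le8\sqrt d\,\gamma\|\mathbf\Sigma\|_{\rm op}.$$

**Principal component.** Normalize $\lambda_1=1$ in the analysis, and start with the vector $u$ from Fact 2.2. Since $u^\top\mathbf\Sigma u\le1-g\sin^2\angle(u,u_1)$, we have $\sin^2\angle(u,u_1)\le C_0\gamma/g$.

Let $C_1=\max\{88,2C_0\}$. If $g<C_1\gamma\sqrt d$, return $u$. In this case $\sqrt{\gamma/g}=O(d^{1/4}\gamma/g)$, so both bounds hold.

Otherwise, $\beta:=11d^{1/4}\gamma\le g/8$, and $\theta=\angle(u,u_1)$ satisfies $\tan\theta\le1$. For any unit $u$, stability implies that the points $\langle u,x_i\rangle x_i$ form a $\gamma$-resilient input around $\mathbf\Sigma u$. Our mean estimator thus computes $\mathbf\Sigma u$ to within $\beta$. Replace $u$ by the normalized estimate. The new angle $\theta'$ satisfies
$$\tan\theta'\le\frac{(1-g)\sin\theta+\beta}{\cos\theta-\beta}\le\frac{(1-g)\tan\theta+2\beta}{1-2\beta}\le\Big(1-\frac g2\Big)\tan\theta+3\beta\le1.$$
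After $\lceil(2/g)\log(1/\gamma)\rceil$ steps, $\tan\theta\le\gamma+6\beta/g=O(d^{1/4}\gamma/g)$. Since $g\ge\gamma\sqrt d$, this is also $O(\sqrt{\gamma/g})$. ∎

## 4 Hardness from Planted Clique

**Organization.** We prove Theorem 1.4. Section 4.1 bounds the row products. Section 4.2 builds the input and shows that it is stable and resilient. Section 4.3 turns each estimator into a test for the clique.

**Parameters.** Let $\delta=\eta/4$. Given a graph on $N$ vertices, let $\kappa=\lceil N^{1/2-\delta}\rceil$ and $m=\lfloor N/3\rfloor$. Let $d$ be the least integer such that
$$d\ge m+1\qquad\text{and}\qquad\epsilon=d^{-\alpha}\le\kappa^2/m^2.$$
Then $d=\mathrm{poly}(N)$, and by minimality $\min\{d,1/\epsilon\}=O(m^{1+2\delta})$.

For task 1, let $\tau=\min\{t,\sqrt{g/\epsilon}\}$. For the other tasks, let $\tau=1000t$ and use $g=0$ in the construction. Let $a=\tau/\sqrt\kappa$. In all cases $\tau^2=O(m^{1/2-7\delta})$, and
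$$\tau\to\infty,\qquad\epsilon\tau^2\to0,\qquad a^2m=o(\kappa^2).\tag{2}$$

### 4.1 Products of Rows

Fix disjoint vertex sets $U,W,J$ of size $m$. Let $A_{xy}=1$ if $xy$ is an edge and $A_{xy}=-1$ otherwise. For $(x,y)\in U\times W$, define
$$z_{xy}=(A_{xj}A_{yj})_{j\in J}\in\{\pm1\}^J.$$

Let $K$ be the planted clique, with $K=\emptyset$ in the null case. In the planted case, with high probability $K$ meets each of $U,W,J$ in between $\kappa/4$ and $\kappa/2$ vertices. Let $S=K\cap J$.

Call $(x,y)$ a *clique pair* if $x,y\in K$. For such a pair, $z_{xy}$ equals one on $S$. Put $\tilde z_{xy}=z_{xy}-\mathbf 1_S$ for clique pairs, and $\tilde z_{xy}=z_{xy}$ for all other pairs.

**Lemma 4.1.** *In both cases, with high probability, every set $T$ of at most $\kappa^2$ pairs and every $v\in\mathbb R^J$ satisfy*
$$\sum_{(x,y)\in T}\langle v,\tilde z_{xy}\rangle^2\le10m\|v\|_2^2.$$

*Proof.* Let $A^0$ be the signs before the clique is planted, and let $z^0_{xy}$ be the corresponding products. Consider the $m\times m^2$ matrix with columns $z^0_{xy}$. Its rows are i.i.d., because row $j$ depends only on the edges from $j$ to $U\cup W$. They have second moment $\mathbf I$, because distinct pairs give distinct monomials in independent signs. Since $\kappa^2\log^4m=o(m)$, Fact 2.3 gives
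$$\sum_{(x,y)\in T}\langle v,z^0_{xy}\rangle^2\le2m\|v\|_2^2\tag{3}$$
for all $T$ and $v$. This settles the null case.

In the planted case, let $\|v\|_2=1$. Write $v=v'+v''$, with $v'$ supported off $S$ and $v''$ supported on $S$. Planting changes no coordinate off $S$. So by (3), the sum for $v'$ is at most $2m$.

For $v''$, there are three kinds of pairs.

* Clique pairs contribute zero.
* If neither vertex is in $K$, then $\tilde z_{xy}=z^0_{xy}$. These pairs contribute at most $2m$ by (3).
* If $x\in K$ and $y\notin K$, then $\tilde z_{xy}$ agrees on $S$ with the row $A^0_{y,\cdot}$. Each $y$ occurs in at most $\kappa$ such pairs, and $T$ has at most $\kappa^2$ pairs. Their contribution is therefore at most
$$\kappa\max_{W'\subseteq W,\ |W'|\le\kappa}\ \sum_{y\in W'}\langle v'',A^0_{y,\cdot}\rangle^2=O(\kappa^2\log m)=o(m),$$
by Fact 2.4. The case $x\notin K$, $y\in K$ is symmetric.

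The sum for $v$ is at most $2(2m)+2(2m+o(m))\le10m$. ∎

From now on, fix a graph for which these high-probability events hold.

### 4.2 Constructing the Input

Define a random vector $Z\in\mathbb R\times\mathbb R^J\times\mathbb R^{d-m-1}$ as follows. Each pair $(x,y)$ is the selected pair with probability $\epsilon/\kappa^2$, in which case
$$Z=\big(\tfrac18A_{xy},\ a\,z_{xy},\ 0\big).$$
These probabilities sum to $\epsilon m^2/\kappa^2\le1$. With the remaining probability, $Z=0$. Define $\tilde Z$ from the same selection, using $\tilde z_{xy}$ in place of $z_{xy}$.

Let $B$ be the event that a clique pair is selected, and let $p=\Pr[B]$. In the null case $p=0$. In the planted case, let $v_*=(0,\mathbf 1_S,0)/\sqrt{|S|}$ and $\tau_*=a\sqrt{|S|}$. Then
$$Z=\tilde Z+\mathbf 1_B\,\tau_*v_*,\qquad\epsilon/16\le p\le\epsilon/4,\qquad\tau/2\le\tau_*\le\tau.\tag{4}$$
On the event $B$, we have $\langle e_1,Z\rangle=1/8$ and $\langle v_*,Z\rangle=\tau_*$.

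**Lemma 4.2.** *For every unit vector $v$, there is a random variable $\zeta\in[0,\sqrt m]$ with $|\langle v,\tilde Z\rangle|\le\frac14+\zeta$ and $\mathbf E\,\zeta^2\le\epsilon$.*

*Proof.* Let $\xi$ be the contribution of the coordinates in $J$ to $\langle v,\tilde Z\rangle$. Let $\zeta=|\xi|\,\mathbf 1\{|\xi|>1/8\}$. The first coordinate contributes at most $1/8$, which gives the first inequality.

By Lemma 4.1 and (2), the values of $\xi^2$ on any $\kappa^2$ pairs sum to at most $10a^2m=o(\kappa^2)$. In particular $\zeta^2\le m$, and fewer than $\kappa^2$ pairs have $|\xi|>1/8$. Hence $\mathbf E\,\zeta^2\le(\epsilon/\kappa^2)\cdot10a^2m\le\epsilon$. ∎

By Lemma 4.2, (2) and (4), for large $N$,
$$\|\mathbf E\,ZZ^\top\|_{\rm op}\le\big(\tfrac14+\sqrt\epsilon+\tau\sqrt\epsilon\big)^2\le\tfrac14.$$
Define
$$\mathbf\Sigma_0=\operatorname{diag}(1,1-2g,\dots,1-2g),\qquad\mathbf\Gamma=\mathbf\Sigma_0-\mathbf E\,ZZ^\top.$$
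Then $\mathbf I/4\preceq\mathbf\Gamma\preceq\mathbf I$, and $\mathbf\Gamma$ can be computed from the graph. The input consists of $n$ i.i.d. copies of
$$X=sZ+Y,\qquad Y\sim\mathcal N(0,\mathbf\Gamma),$$
where $Y$ is independent of $Z$, and $n\ge(d/\epsilon)^3$ is any polynomial in $d$. For task 2 we take $s=1$. For the other tasks, $s$ is an independent random sign, so that the inliers have mean zero. Either way, $\mathbf E\,XX^\top=\mathbf\Sigma_0$.

The inliers $G$ are the samples for which $B$ did not occur. Let $D$ be the law of $X$ conditioned on the complement of $B$. Let $\mu$ be its mean and $\mathbf\Sigma$ its second moment. Then
$$\mathbf I/4\preceq\mathbf\Gamma\preceq\mathbf\Sigma\preceq\mathbf\Sigma_0/(1-p)\preceq2\mathbf I,\qquad\|\mu\|_2\le2.$$

Lemma 4.2 gives $\mathbf E\,\zeta^q\le m^{q/2-1}\epsilon$ for $q\ge2$. This is at most one for $q=\max\{4,2+2\alpha\}$, because $\epsilon\le\min\{m^{-1},m^{-\alpha}\}$. So $D$ has the moment bounds claimed in Theorem 1.4.

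**Lemma 4.3.** *With high probability, the input is $\gamma$-stable with respect to $\mathbf\Sigma$ and $\sigma$-resilient around $\mu$.*

*Proof.* Since $p\le\epsilon/4$, with high probability $|G|\ge(1-\epsilon)n$. Given $|G|$, the inliers are i.i.d. from $D$.

Let $L=1+12\log(1/\epsilon)$ and fix a unit vector $v$. Off $B$, we have $\langle v,X\rangle^2\le\frac3{16}+3\zeta^2+3\langle v,Y\rangle^2$. Therefore
$$\mathbf E_D\big(\langle v,X\rangle^2-L\big)_+\le\frac{3\epsilon}{1-p}+3\,\mathbf E\big(\langle v,Y\rangle^2-4\log(1/\epsilon)\big)_+\le\frac{3\epsilon}{1-p}+12\epsilon^2\le4\epsilon.$$

Write $\mathbf E_G$ for the average over $G$. We have $\mathbf E_D\|X\|_2^4=O(d^2)$ and $d/\sqrt n=o(\epsilon)$. Apply Fact 2.5 with $\psi(y)=(y-L)_+$ and with $\psi(y)=y$, and use Chebyshev's inequality for the mean. With high probability,
$$\sup_{\|v\|_2=1}\mathbf E_G\big(\langle v,X\rangle^2-L\big)_+\le5\epsilon,\qquad\|\mathbf E_GXX^\top-\mathbf\Sigma\|_{\rm op}\le\epsilon,\qquad\|\mathbf E_GX-\mu\|_2\le\epsilon.$$

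Let $w$ be admissible and let $h=1-w$, so that $\mathbf E_Gh\le20\epsilon$. For every unit $v$,
$$\mathbf E_G\big[h\langle v,X\rangle^2\big]\le20\epsilon L+5\epsilon=O(\epsilon\log(1/\epsilon)).$$
By Cauchy–Schwarz, $|\mathbf E_G[h\langle v,X\rangle]|=O(\epsilon\sqrt{\log(1/\epsilon)})$. Renormalizing the weights changes the first two moments by $O(\epsilon)$. Hence
$$\|\mathbf\Sigma_w-\mathbf\Sigma\|_{\rm op}=O(\epsilon\log(1/\epsilon)),\qquad\|\mu_w-\mu\|_2=O\big(\epsilon\sqrt{\log(1/\epsilon)}\big).$$
Since $\mathbf\Sigma\succeq\mathbf I/4$, the first bound gives stability for a large enough $C$. The second is resilience. ∎

### 4.3 Proof of Theorem 1.4

By Lemma 4.3, the input is valid in both cases, so the assumed algorithm succeeds with probability $0.9-o(1)$. For each task, we show that a successful output reveals whether a clique was planted. This contradicts Conjecture 1.3.

In the null case, $\mathbf\Sigma=\mathbf\Sigma_0$ and $\mu=\mathbf E X$, and the reduction can compute both.

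In the planted case,
$$(1-p)\mathbf\Sigma=\mathbf\Sigma_0-\mathbf H,\qquad\text{where }\mathbf H=\mathbf E[\mathbf 1_BZZ^\top]+p\mathbf\Gamma\succeq0.$$
For unit $v$, Lemma 4.2 and Cauchy–Schwarz give $\mathbf E[\mathbf 1_B|\langle v,\tilde Z\rangle|]=O(\epsilon)$ and $\mathbf E[\mathbf 1_B\langle v,\tilde Z\rangle^2]=O(\epsilon)$. Expanding $\mathbf H$ with (4), we obtain
$$\mathbf H=p\tau_*^2\,v_*v_*^\top+\mathbf F,\qquad\|\mathbf F\|_{\rm op}=O(\epsilon\tau),\qquad\frac{\epsilon\tau^2}{64}\le p\tau_*^2\le\frac{\epsilon\tau^2}4.\tag{5}$$

**Task 1: principal component.** In the null case, $\mathbf\Sigma$ has gap $g$ and $u_1=e_1$.

In the planted case, (5) gives $\|\mathbf H\|_{\rm op}\le\epsilon\tau^2\le g$. The eigenvalues of $\mathbf M=\mathbf\Sigma_0-\mathbf H$ therefore satisfy
$$1-g\le\lambda_1\le1,\qquad1-3g\le\lambda_d\le\lambda_2\le1-2g.$$
Since $1-2g\le(1-g)^2$, the matrix $\mathbf M$ has gap $g$, and so does $\mathbf\Sigma$.

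The matrix $\mathbf M-\lambda_1\mathbf I$ annihilates $u_1$ and has norm at most $3g$. Also $v_*\perp e_1$ and $\mathbf\Sigma_0e_1=e_1$. Hence
$$3g\sin\angle(e_1,u_1)\ge\|(\mathbf M-\lambda_1\mathbf I)e_1\|_2\ge v_*^\top\mathbf He_1\ge p\Big(\frac{\tau_*}8-1\Big)\ge\frac{\epsilon\tau}{300}.$$
Thus $\sin\angle(e_1,u_1)\ge\epsilon\tau/(900g)$. This is more than twice the allowed error $\epsilon\tau/(2000g)$. Comparing the output with $e_1$ distinguishes the two cases.

**Task 2: mean.** In the planted case, $\mathbf E X=(1-p)\mu+\mathbf E[\mathbf 1_BZ]$. Therefore
$$\langle v_*,\mathbf E X-\mu\rangle\ge p(\tau_*-2)\ge\epsilon\tau/40=25t\epsilon.$$
Comparing $\hat\mu$ with $\mathbf E X$ distinguishes the two cases.

**Task 3: covariance.** In the planted case, $\mathbf\Sigma_0-\mathbf\Sigma=\mathbf H-p\mathbf\Sigma$. By (5), its norm is at least $\epsilon\tau^2/100=10^4t^2\epsilon$. The allowed error is at most $2t^2\epsilon$. Comparing $\hat{\mathbf\Sigma}$ with $\mathbf\Sigma_0$ distinguishes the two cases.

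**Task 4: least variance.** Here $\mathbf\Sigma_0=\mathbf I$. Given the output $u$, let $\hat S=\{j\in J:u_j^2\ge1/(2\kappa)\}$, so that $|\hat S|\le2\kappa$.

In the planted case, a successful $u$ has $u^\top\mathbf Hu\ge\|\mathbf H\|_{\rm op}-t^2\epsilon$. By (5), $\langle u,v_*\rangle^2\ge0.99$. After a possible sign change, $\|u-v_*\|_2^2\le0.02$. Each $j\in S\setminus\hat S$ contributes at least $1/(4|S|)$ to this squared distance, because $|S|\le\kappa/2$. Hence $|\hat S\cap S|\ge0.9|S|\ge\kappa/5$.

The construction never reads the edges inside $J$. Given $K$ and $u$, those not forced by the clique are therefore independent random signs. Consider the sum of $A_{jj'}$ over all pairs in $\hat S$. With high probability, it is at most $\kappa\log m$ in the null case and $\Omega(\kappa^2)$ in the planted case. This distinguishes the two cases and completes the proof. ∎

## 5 Conclusion

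Under the planted clique conjecture, we determined how much of the statistical strength of stability and resilience can be used in polynomial time. Maximizing variance loses only a constant factor. Estimating the principal component or the mean loses $d^{1/4}$, and estimating the covariance loses $\sqrt d$.

Three questions remain open. Can the factor $\epsilon^{-1/4}$ in Theorem 1.4 be raised to $\epsilon^{-1/2}$ for large $\epsilon$, under a standard conjecture? Is there a reduction that gives polynomial gaps for subgaussian inliers? Can the bounds of Theorem 1.2 be achieved in nearly-linear time?
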